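\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\nmax}{n_{\max}}
\newcommand{\nsad}{n_{\mathrm{sad}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ind}{ind}

\title{Clusters of high critical points of isotropic\\ Gaussian random fields with a rough Hessian}
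\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study isotropic Gaussian random fields on $\R^N$, $N\ge1$, whose spectral density is asymptotic to a multiple of $\|\omega\|^{-N-4-2H}$ with $0<H<1$. Mat\'ern fields of smoothness $2<\nu<3$ are examples. We show that two nearby critical points have the same index with an explicit positive limiting probability. We then consider the bounded components of an excursion set that contain more than one local maximum. As the threshold tends to infinity, their number of local maxima has a limit law which depends only on $H$ and charges every integer $k\ge2$. For $H=1/2$, which includes the Mat\'ern $5/2$ field, we find this law exactly. The limiting proportion with at least $n+2$ local maxima is $\binom{2n}{n}/((2n+1)16^n)$, and the limiting mean number is $1+\pi/3$, in every dimension.
\end{abstract}

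\section{Introduction}

Let $X$ be a stationary isotropic Gaussian random field on $\R^N$ with twice continuously differentiable paths. A connected component of the excursion set $\{X>u\}$ usually has a single peak when $u$ is large. Occasionally it has a second one, and then it also contains a critical point of index $N-1$, which we call a saddle. This paper is about the following question:

\medskip
\textit{When one excursion above a high threshold has more than one peak, how many peaks does it have?}
\medskip

The question is suggested by the work of Marriott, Qi and Shen \cite{mqs}. Under conditions which include several extra derivatives, they study a high critical point lying close to another one, and conclude that such a pair consists of a local maximum and a saddle. They close with the heuristic that a component most likely holds one or three critical points, and that in the second case the saddle is very close to one of the two maxima. Critical points and their indices need only two derivatives, however. One of the most widely used models in statistics, the Mat\'ern $5/2$ field, has two and no more. We show that such fields behave differently, and in a way that can be computed.

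We consider fields whose Hessian has the local regularity of fractional Brownian motion of index $H\in(0,1)$, in the sense of Definition~\ref{def:rough}. For these fields a close pair of high critical points may consist of two local maxima (Theorem~\ref{thm:pairs}). Components with $3,5,7,\dots$ critical points all occur at the same order of magnitude. The critical points line up on the scale $u^{-1/H}$, and their limiting configuration is the zero set of an integrated fractional Brownian motion with drift (Theorem~\ref{thm:clusters}). For $H=1/2$ we count these zeros exactly (Theorem~\ref{thm:law}). Among the components with several peaks, the proportions having at least $2,3,4,5,\dots$ peaks converge to the successive terms of the arcsine series
\[
1+\frac1{24}+\frac3{640}+\frac5{7168}+\dots=2\arcsin\frac12=\frac\pi3 .
\]

For fields with at least three mean square derivatives, close pairs of critical points were analyzed in \cite{ad,bcw}, and the pairs with adjacent indices dominate. Two-point formulas at positive distances which cover all Mat\'ern fields with $\nu>2$ are given in \cite{ccw}. The mean number of high critical points of each index is known \cite{cs,ad}, and so are the predominance of components with a single peak \cite{gayet} and the Poisson limit of the high maxima \cite{bh}. These results do not tell how the rare saddles are shared among the components.

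The closest precedents are one-dimensional and have $H=1/2$. In that case, the clustering of the zeros of $X'$ at small scales goes back to Longuet-Higgins \cite{lh} and Wong \cite{wong}. Lindgren \cite{lind} found the limiting shape of $X$ near a very low local maximum. Up to sign, it is the double integral of the process \eqref{eq:W} below with $H=1/2$, and we use his method of conditioning. For general $H$, the process \eqref{eq:W} is a random shift of that of Pickands \cite{pick}. The use of the Kontorovich--Lebedev transform for the zeros of integrated Brownian motion is due to McKean \cite{mck} and was developed by Lachal \cite{lachal}. Escape probabilities under a drift were studied in \cite{ac}. What we add is the description of the entire component, for every $N$ and $H$, and the law of its number of peaks. To our knowledge this law is new even for $N=1$.

Section~\ref{sec:set} fixes the setting, and Section~\ref{sec:cov} collects the covariance estimates. Section~\ref{sec:r} treats two critical points whose distance tends to $0$. Section~\ref{sec:u} describes the component of a saddle as the threshold tends to infinity. Section~\ref{sec:law} computes the limit law and deduces the probability of seeing a component with a given number of peaks in a bounded domain.

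\section{Basic Settings and Notations}\label{sec:set}

Subscripts on a field or a covariance function denote partial derivatives, and $|D|$ is the volume of $D$. We write $t=(x,y)\in\R\times\R^{N-1}$ and $e_1=(1,0)$. The gradient and the Hessian in $y$ are $\nabla_\perp$ and $\nabla^2_\perp$. The index $\ind A$ of a symmetric matrix is its number of negative eigenvalues. A non-degenerate critical point is a local maximum if its Hessian has index $N$, and a \emph{saddle} if the index is $N-1$. When $N=1$, a saddle is a local minimum, the variable $y$ is absent, and the empty matrix has determinant $1$ and index $0$. The letter $C$ denotes constants which may change from line to line.

\begin{defn}\label{def:rough}
Let $0<H<1$. A centered stationary Gaussian random field $X$ on $\R^N$ with unit variance is called \textbf{$H$-rough} if its covariance function has the form
\[
R(t)=\int_{\R^N}\cos\langle\omega,t\rangle\,f(\|\omega\|)\,d\omega,
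\qquad f\ge0,\qquad \lim_{r\to\infty}r^{N+4+2H}f(r)=c_f\in(0,\infty).
\]
\end{defn}

Throughout the paper $X$ is $H$-rough. Let $\lambda_2=\Var X_1(0)$ and $\lambda_4=\Var X_{11}(0)$, so that $\lambda_4>\lambda_2^2$. Put
\[
\theta_0=\frac{\lambda_4}{\lambda_4-\lambda_2^2},\qquad
\theta=\frac{\lambda_2}{\lambda_4-\lambda_2^2},\qquad
\kappa=\frac23\theta\lambda_4,\qquad
c=c_f\int_{\R^N}\frac{\omega_1^4(1-\cos\omega_1)}{\|\omega\|^{N+4+2H}}\,d\omega .
\]
The length scale of the clusters at height $u$ will be
\begin{equation}\label{eq:eps}
\eps=\eps_u=(c\,\theta^2u^2)^{-1/(2H)}.
\end{equation}

\begin{example}
The Mat\'ern field of smoothness $\nu$ has $f(r)$ proportional to $(1+r^2)^{-\nu-N/2}$. It is $H$-rough with $H=\nu-2$ when $2<\nu<3$. For $\nu=5/2$ we have $R(t)=(1+\|t\|+\|t\|^2/3)e^{-\|t\|}$, which gives $\theta_0=9/8$ and $\eps_u=8/(3u^2)$.
\end{example}

Let $J(t)=(X(t),\nabla X(t),\nabla^2X(t))$ and $J=J(0)$. Here a symmetric matrix is identified with its entries on and above the diagonal. By Lemma~\ref{lem:cov} below, $X$ has $C^2$ paths and $J$ is non-degenerate. Hence, almost surely, all the critical points of $X$ are non-degenerate \cite[Appendix A]{ad}. We need the Kac--Rice formula in the following form.

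\begin{lemma}[Theorem 6.4, \cite{aw}]\label{lem:KR}
For every Borel set $D\subset\R^N$ and every Borel function $F\ge0$ on $C^2(\R^N)$,
\[
\E\sum_{t\in D:\,\nabla X(t)=0}F(X(t+\cdot))
=\frac{|D|}{(2\pi\lambda_2)^{N/2}}\,\E\big[\,|\det\nabla^2X(0)|\,F(X)\bigm|\nabla X(0)=0\big].
\]
\end{lemma}

The cited theorem covers bounded continuous $F$ depending on a compact part of the path. For bounded $D$ both sides are finite measures in $F$, so the identity extends to all Borel $F$.

Let $S(u)$ be the mean number of saddles above $u$ per unit volume. The law $\PP_u$ of the field seen from a typical saddle above $u$, that is, its Palm distribution, is defined by
\[
\E_uF=\frac1{S(u)}\,\E\sum_{t}F(X(t+\cdot)),
\]
where the sum runs over the saddles $t\in[0,1)^N$ with $X(t)>u$.

A bounded component $\cC$ of $\{X>u\}$ contains finitely many critical points. Let $\nmax(\cC)$ and $\nsad(\cC)$ be its numbers of local maxima and of saddles. Let $\mu_k(u)$ be the mean number per unit volume of bounded components with $\nmax=k$, each component being counted at its lexicographically first local maximum.

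\section{Covariance Structure}\label{sec:cov}

Set
\[
\Delta(t)=\nabla^2X(t)-\nabla^2X(0),\qquad v(t)=R_{1111}(0)-R_{1111}(t),\qquad H'=\min(2H,1).
\]
Note that $H'>H$, and that the upper left entry $\Delta_{11}(t)$ has variance $2v(t)$.

\begin{lemma}\label{lem:cov}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $\E\|\Delta(t)-\Delta(t')\|^2\le C\|t-t'\|^{2H}$, and $X$ has a version with $C^2$ paths. Moreover,
\[
\sup_{\eps>0}\ \E\sup_{t\in\R^N}\frac{\|\Delta(t)\|}{\eps^H(1+\|t\|/\eps)^{3H/2}}<\infty .
\]
\item $v(x,y)=(c+o(1))|x|^{2H}$ as $x\to0$ and $\|y\|/|x|\to0$.
\item $\|\Cov(\Delta(t),J)\|\le C\|t\|^{H'}$ for $\|t\|\le1$.
\item The vector $(J(0),J(t))$ is non-degenerate for every $t\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $r_0$ such that $0<f(r)\le2c_fr^{-N-4-2H}$ for $r\ge r_0$. Splitting the integral at $\|\omega\|=r_0$ and rescaling its outer part gives
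\begin{equation}\label{eq:spec}
\int\|\omega\|^4(1-\cos\langle\omega,t\rangle)f(\|\omega\|)\,d\omega\le C\|t\|^{2H}.
\end{equation}
This is the first bound in (i), and Kolmogorov's criterion gives the $C^2$ version. Dudley's bound, applied to $r^{-H}\Delta(r\,\cdot)$, gives $\E\sup_{\|t\|\le r}\|\Delta(t)\|\le Cr^H$ for all $r>0$. Taking $r=2^j\eps$, $j\ge0$, bounds the last expectation in (i) by $C\sum_j2^{-jH/2}$.

The same splitting and dominated convergence give $v(x,0)\sim c|x|^{2H}$. By (i) and the triangle inequality in $L^2$, we have $|v(x,y)^{1/2}-v(x,0)^{1/2}|\le C\|y\|^H$. This proves (ii).

The entries in (iii) are, up to sign, increments between $0$ and $t$ of derivatives of $R$ of order $2$, $3$ or $4$. Those of order $2$ and $3$ are Lipschitz, and those of order $4$ are controlled by \eqref{eq:spec}.

Finally, a linear relation in (iv) gives polynomials $P,Q$ such that $P(\omega)+Q(\omega)e^{i\langle\omega,t\rangle}=0$ for $\|\omega\|>r_0$. By analyticity this holds for all $\omega$, which forces $P=Q=0$.
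\end{proof}

By isotropy, at a single point,
\[
\Cov(X,X_{ij})=-\lambda_2\delta_{ij},\qquad
\Cov(X_{ij},X_{kl})=\tfrac13\lambda_4(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),
\]
and $\nabla X$ is independent of $(X,\nabla^2X)$. In particular $X_{12}(0),\dots,X_{1N}(0)$ have variance $\lambda_4/3$, and they are independent of each other and of the other coordinates of $J$. Gaussian regression gives
\begin{equation}\label{eq:Gamma}
\nabla_\perp^2X(0)=\big(-\kappa X(0)+\kappa'X_{11}(0)\big)I+\Gamma,
\end{equation}
where $\kappa'$ is a constant and $\Gamma$ is a non-degenerate centered Gaussian symmetric matrix independent of $(X(0),X_{11}(0))$. The density of the latter pair is
\begin{equation}\label{eq:pxa}
\frac{e^{-Q(z,a)/2}}{2\pi\sqrt{\lambda_4-\lambda_2^2}},\qquad
Q(z,a)=\theta_0z^2+2\theta za+\frac{a^2}{\lambda_4-\lambda_2^2}.
\end{equation}

Define the regression operator $\cL$ and the function $m$ by
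\[
(\cL j)(t)=\Cov(X(t),J)\Var(J)^{-1}j,\qquad m(t)=\theta_0R(t)+\theta R_{11}(t).
\]
Thus $X+\cL(j-J)$ has the law of $X$ given $J=j$.

\begin{lemma}\label{lem:m}
Let $j_*=(1,0,\diag(0,-\kappa I))$. Then $j_*=(m(0),\nabla m(0),\nabla^2m(0))$ and $\cL j_*=m$. For $\|t\|\le1$,
\[
\|\nabla^2m(t)-\nabla^2m(0)\|\le C\|t\|^{2H},\qquad m_{11}(t)=-\theta v(t)+O(\|t\|^2).
\]
\end{lemma}

\begin{proof}
The first claim follows from the covariances above, since $\theta_0-\theta\lambda_2=1$ and $\theta_0\lambda_2=\theta\lambda_4$. Let $\zeta=\theta_0X(0)+\theta X_{11}(0)$. Then $m(t)=\Cov(X(t),\zeta)$ and $j_*=\Cov(J,\zeta)$. As $\zeta$ is a linear function of $J$, we get $\cL j_*=m$. The estimates follow from \eqref{eq:spec} and $\nabla^2R(t)-\nabla^2R(0)=O(\|t\|^2)$.
\end{proof}

\section{Asymptotic Behavior as $r\to0$}\label{sec:r}

\subsection{Main result 1}

Let $p_r$ be the density of $(\nabla X(0),\nabla X(re_1))$ at the origin. The Kac--Rice density of the ordered pairs of critical points above $u$, at distance $r$ and with indices $k$ and $l$, is
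\[
f_{u,k,l}(r)=p_r\,\E\big[\,|\det\nabla^2X(0)\det\nabla^2X(re_1)|\,\one_{E}\bigm|\nabla X(0)=\nabla X(re_1)=0\big].
\]
Here $E$ is the event that both values exceed $u$ and the two Hessians have indices $k$ and $l$. Let $p_*$ be the density of $(\nabla X(0),\nabla X_1(0))$ at the origin, and put
\[
a_{u,j}=\E\big[(\det\nabla^2_\perp X(0))^2\,\one\{\ind\nabla_\perp^2X(0)=j,\ X(0)>u\}\bigm|X_{11}(0)=0\big].
\]
This is positive for $0\le j\le N-1$ and zero otherwise. Finally, let $(Z_0,Z_1)$ be standard normal variables with correlation $-H$. The classical bivariate formulas read
\begin{equation}\label{eq:biv}
\E[Z_0^+Z_1^+]=\frac{\alpha_H}{2\pi},\qquad
\E[Z_0^+Z_1^-]=\frac{\alpha_H+\pi H}{2\pi},\qquad
\PP(Z_0>0,Z_1>0)=\frac{\arccos H}{2\pi},
\end{equation}
where $\alpha_H=\sqrt{1-H^2}-H\arccos H>0$.

\begin{theorem}\label{thm:pairs}
Let $X$ be $H$-rough. For every $u\in\R$,
\[
\lim_{r\to0}r^{N-2H}f_{u,k,l}(r)=\frac{c\,p_*}{2\pi(H+1)}\times
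\begin{cases}
\alpha_H\,(a_{u,k-1}+a_{u,k}),&k=l,\\
(\alpha_H+\pi H)\,a_{u,\min(k,l)},&|k-l|=1,\\
0,&|k-l|\ge2 .
\end{cases}
\]
Consequently the proportion of pairs with equal indices converges to
\[
q_H=\frac{\alpha_H}{2\alpha_H+\pi H},
\]
whatever $N$ and $u$. If $r\to0$ and then $u\to\infty$, the proportions of pairs made of two local maxima, of two saddles, and of one of each converge to $q_H/2$, $q_H/2$ and $1-q_H$, respectively.
\end{theorem}

For example, $q_{1/2}=(3\sqrt3-\pi)/(6\sqrt3+\pi)\approx0.152$. Summing over $l$ shows that each of the two determinants is equally likely to be positive or negative in the limit, as for the smoother fields of \cite{mqs}. The difference is that one sign no longer determines the other.

\subsection{Proof of Theorem \ref{thm:pairs}}

\begin{proof}
Let
\[
A_r=\frac{\nabla X(re_1)-\nabla X(0)}r=\int_0^1\nabla X_1(rse_1)\,ds,\qquad
\eta^i=r^{-H}\big(\nabla X_1(ire_1)-A_r\big),\quad i=0,1 .
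\]
The conditioning is on $(\nabla X(0),A_r)=0$. This vector converges in $L^2$ to the non-degenerate vector $(\nabla X(0),\nabla X_1(0))$, so $p_r\sim r^{-N}p_*$.

By Lemma~\ref{lem:cov}(i) and (iii), the vectors $\eta^i$ are bounded in $L^2$ and $\Cov(\eta^i,J)=O(r^{H'-H})\to0$. By Lemma~\ref{lem:cov}(ii), their first coordinates satisfy
\[
\Var\eta_1^0=\Var\eta^1_1\to c\int_0^1\!\!\int_0^1\big(s^{2H}+s'^{2H}-|s-s'|^{2H}\big)\,ds\,ds'=\frac c{H+1},
\qquad \Var(\eta_1^1-\eta_1^0)\to2c .
\]
Their correlation therefore tends to $-H$. Also, $J(re_1)\to J$ in $L^2$. Since the limit of the conditioning vector is non-degenerate, the conditional covariances converge too. Thus, conditionally,
\[
(\eta_1^0,\eta_1^1)\Rightarrow\sqrt{c/(H+1)}\,(Z_0,Z_1),
\]
jointly with the two values and the two transverse Hessians. The limits of the latter are independent of $(Z_0,Z_1)$, are the same at both points, and have the law of $(X(0),\nabla^2_\perp X(0))$ given $X_{11}(0)=0$. The remaining coordinates $\eta^i_\perp$ stay bounded in $L^2$, because conditioning does not increase variances.

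On $\{A_r=0\}$, multiply the first row and the first column of $\nabla^2X(ire_1)$ by $r^{-H/2}$. This preserves the index, multiplies the determinant by $r^{-H}$, and produces
\[
\begin{pmatrix}\eta^i_1&r^{H/2}(\eta^i_\perp)^T\\ r^{H/2}\eta^i_\perp&\nabla^2_\perp X(ire_1)\end{pmatrix}
\Rightarrow\diag\Big(\sqrt{c/(H+1)}\,Z_i,\ \nabla_\perp^2X(0)\Big).
\]
The limit has index $\ind\nabla^2_\perp X(0)+\one\{Z_i<0\}$. After this rescaling, the integrand in $f_{u,k,l}$ is a polynomially bounded function of a convergent Gaussian vector, and it is almost surely continuous under the limit law. So its expectation converges, and \eqref{eq:biv} gives the first assertion. Summing over $k$ and $l$ gives $q_H$.

For the last assertion we may assume $N\ge2$. Given $X(0)=z>u$ and $X_{11}(0)=0$, the transverse Hessian is $-\kappa zI+\Gamma$. If it is not negative definite, then $\|\Gamma\|\ge\kappa z$. Hence for $j<N-1$,
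\[
\frac{a_{u,j}}{a_{u,N-1}}\le
\frac{\E\big[(2\|\Gamma\|)^{2N-2}\one\{\|\Gamma\|\ge\kappa u\}\big]}{(\kappa u/2)^{2N-2}\,\PP(\|\Gamma\|<\kappa u/2)}\to0
\quad\text{as }u\to\infty.\qedhere
\]
\end{proof}

\section{Asymptotic Behavior as $u\to\infty$}\label{sec:u}

\subsection{Main result 2}

Let $B_H$ be a two-sided fractional Brownian motion with $\Var B_H(s)=|s|^{2H}$. Let $G$ be an independent random variable with density $ge^{-g}$, $g>0$. Define
\begin{equation}\label{eq:W}
W(s)=G+\sqrt2B_H(s)-|s|^{2H},\qquad Y(s)=\int_0^sW(s')\,ds',\qquad s\in\R .
\end{equation}
Let $\mathcal Z^\uparrow$ and $\mathcal Z^\downarrow$ be the sets of zeros of $Y$ at which $W>0$ and $W<0$, respectively. Let $U=\#\mathcal Z^\uparrow$ be the number of upcrossings, which includes the one at $s=0$. Put
\[
p_k(H)=\frac{\PP(U=k-1)}{k-1},\qquad k\ge2 .
\]
Finite sets are identified with their counting measures, under the weak topology. In particular, convergence of sets includes convergence of their cardinalities.

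\begin{theorem}\label{thm:clusters}
Let $X$ be $H$-rough, and let $u\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item Under $\PP_u$, with probability tending to one, the component $\cC$ of $\{X>u\}$ containing the origin is bounded, all its critical points are saddles or local maxima, and $\nmax(\cC)=\nsad(\cC)+1$. Moreover,
\[
\Big(\eps_u^{-1}\{\text{saddles in }\cC\},\ \eps_u^{-1}\{\text{local maxima in }\cC\}\Big)
\Rightarrow\big(\mathcal Z^\uparrow w,\ \mathcal Z^\downarrow w\big),
\]
where $w$ is an independent uniform unit vector in $\R^N$.
\item For every $k\ge2$ we have $p_k(H)>0$ and $\mu_k(u)\sim p_k(H)S(u)$. More strongly,
\[
\sum_{k\ge2}(k-1)\Big|\frac{\mu_k(u)}{S(u)}-p_k(H)\Big|\to0 .
\]
\end{enumerate}
\end{theorem}

The size of $S(u)$ is given in \eqref{eq:S} below. By (i), all the distances between the critical points in $\cC$ are of the same order. In particular, for these fields a saddle is not asymptotically closer, by any diverging factor, to one of its two neighboring maxima.

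\subsection{Preparatory results for the proof of Theorem \ref{thm:clusters}}

We begin with the limit process.

\begin{lemma}\label{lem:Y}
For every $a>0$, conditionally on $G=a$, the process $Y$ almost surely has finitely many zeros, all of them simple, and $\#\mathcal Z^\downarrow=U+1$. Furthermore, $\PP(U=n)>0$ for every $n\ge1$.
\end{lemma}

\begin{proof}
As in Lemma~\ref{lem:cov}(i), $B_H(s)=O(|s|^{3H/2})$ at infinity. So $Y(s)\to\mp\infty$ as $s\to\pm\infty$. The zero at $0$ is simple because $W(0)=a$. On compact subsets of $\R\setminus\{0\}$ the $C^1$ process $Y$ has bounded one-dimensional densities, so it has no multiple zero there by Bulinskaya's lemma \cite[Proposition 1.20]{aw}. Hence the zeros are finite in number and alternate in type, the first and the last being downcrossings.

The function $y_0(s)=\int_0^s(1-|s'|^{2H})\,ds'$ has three simple zeros and one upcrossing. By adding $n-1$ bumps to the right of its last zero, we find $\psi\in C_c^\infty(\R\setminus\{0\})$ such that $y_0+\psi$ has only simple zeros, exactly $n$ of which are upcrossings. Now $B_H$ is a centered Gaussian element of the separable Banach space of continuous functions which are $o(|s|^{2H})$ at infinity, with the norm $\sup_s|b(s)|/(1+|s|)^{2H}$. Since $\psi'(0)=0$, we can write $\psi'(s)=\int(e^{is\omega}-1)\phi(\omega)\,d\omega$ with a Schwartz function $\phi$. As $\int|\phi(\omega)|^2|\omega|^{2H+1}d\omega<\infty$, the function $\psi'$ lies in the Cameron--Martin space of $B_H$, and hence in the support of $\sqrt2B_H$. Therefore, for every $\eta>0$, with positive probability
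\[
|W(s)-(y_0+\psi)'(s)|\le\eta(1+|s|)^{2H}\quad\text{for all }s .
\]
For small $\eta$ this excludes zeros of $Y$ outside a fixed interval, and makes $Y$ close to $y_0+\psi$ in $C^1$ on that interval. Then $U=n$.
\end{proof}

The next lemma passes from saddles to components.

\begin{lemma}\label{lem:mt}
Almost surely, every bounded component of $\{X>u\}$ satisfies $\nsad\ge\nmax-1$. For $k\ge2$, with $\cC$ the component containing the origin,
\[
\mu_k(u)=S(u)\,\E_u\left[\frac{\one\{\cC\text{ is bounded},\ \nmax(\cC)=k\}}{\nsad(\cC)}\right].
\]
\end{lemma}

\begin{proof}
Join the finitely many critical points of a bounded component by paths inside it. Take $u'>u$ smaller than the minimum of $X$ on these paths. All the critical points then lie in one component of $\{X\ge u'\}$, which is a compact connected manifold with boundary. The Morse inequality for $-X$ on this manifold gives $\nsad-\nmax\ge b_1-b_0\ge-1$, where $b_i$ are its Betti numbers. (A $C^2$-small perturbation reduces the matter to a smooth function without changing the counts.)

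Let each bounded component with $k$ local maxima send the mass $1/\nsad$ from its first local maximum to each of its saddles. By stationarity, for $z\in\mathbb Z^N$ the mean mass sent from $[0,1)^N$ to $z+[0,1)^N$ equals the mean mass sent from $-z+[0,1)^N$ to $[0,1)^N$. Summing over $z$ gives the formula.
\end{proof}

We now construct a model for $\PP_u$. Take $X$, $G$, a standard exponential variable $\xi$, and a matrix with the law of $\Gamma$ in \eqref{eq:Gamma}, all independent. From now on $\Gamma$ denotes this independent copy. Define
\begin{equation}\label{eq:zaM}
z=u+\frac\xi{\theta_0u},\qquad a=\frac G{\theta u},\qquad M=(-\kappa z+\kappa'a)I+\Gamma,
\end{equation}
\[
j_u=(z,0,\diag(a,M)),\qquad X^u=X+\cL(j_u-J).
\]

\begin{lemma}\label{lem:palm}
Let $O$ be an independent uniformly distributed orthogonal matrix. The total variation distance between $\PP_u$ and the law of $X^u(O\,\cdot)$ tends to $0$ as $u\to\infty$. Moreover,
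\begin{equation}\label{eq:S}
S(u)\sim C_*u^{2N-5}e^{-\theta_0u^2/2},\qquad
C_*=\frac{s_N\,\kappa^{2N-2}}{4\pi\,\theta_0\theta^2\sqrt{\lambda_4-\lambda_2^2}\,(2\pi\lambda_2)^{N/2}(2\pi\lambda_4/3)^{(N-1)/2}},
\end{equation}
where $s_N$ is the area of the unit sphere in $\R^N$ and $s_1=2$.
\end{lemma}

\begin{proof}
Both laws are orthogonally invariant, so it suffices to test them on invariant functions $0\le F\le1$. By Lemma~\ref{lem:KR},
\[
S(u)\,\E_uF=(2\pi\lambda_2)^{-N/2}\int_{z>u}\int_{\ind A=N-1}|\det A|\;\E[F\mid J=(z,0,A)]\;p(z,A)\,dA\,dz,
\]
where $p$ is the density of $(X(0),\nabla^2X(0))$. The integrand is invariant under orthogonal conjugation of $A$. For any such invariant function $\Phi\ge0$,
\[
\int_{\ind A=N-1}\Phi(A)\,dA=\frac{s_N}2\int_{a>0}\int_{M<0}\Phi(\diag(a,M))\det(aI-M)\,dM\,da .
\]
Indeed, $A$ is determined by its positive eigenvalue $a$, the corresponding unit eigenvector up to sign, and its restriction $M$ to the orthogonal complement. Moving the eigenvector from $e_1$ in a direction $h\perp e_1$ changes $(A_{j1})_{j\ge2}$ by $(aI-M)h$ and leaves the other entries unchanged, to first order.

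Now make the change of variables \eqref{eq:zaM}, and use \eqref{eq:Gamma} and \eqref{eq:pxa}. We have
\[
a\,da\,dz=\frac{G\,dG\,d\xi}{\theta_0\theta^2u^3},\qquad
\frac{Q(z,a)}2=\frac{\theta_0u^2}2+\xi+G+\frac{Q(\xi/\theta_0,G/\theta)}{2u^2}.
\]
The result is the exact identity
\[
S(u)\,\E_uF=C_*u^{2N-5}e^{-\theta_0u^2/2}\,\E[\rho_uF(X^u)],
\]
where
\[
\rho_u=\exp\Big(-\frac{Q(\xi/\theta_0,G/\theta)}{2u^2}\Big)\frac{\det(-M)\det(aI-M)}{(\kappa u)^{2N-2}}\,\one\{M<0\}.
\]
Almost surely $\rho_u\to1$. For $u\ge1$, $\rho_u$ is bounded by a fixed polynomial in $\xi$, $G$ and $\|\Gamma\|$. Thus $\E|\rho_u-1|\to0$, which proves both claims.
\end{proof}

The main step is to reduce the whole component to one dimension. Convergence on compact sets at the scale $\eps$ is not enough for this, because the component is much longer than $\eps$. Define
\[
\Lambda_u=\xi+\xi^{-1}+G+\|\Gamma\|+\|J\|+\sup_{t}\frac{\|\Delta(t)\|}{\eps^H(1+\|t\|/\eps)^{3H/2}} .
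\]
The family $(\Lambda_u)$ is tight by Lemma~\ref{lem:cov}(i).

\begin{lemma}\label{lem:ridge}
Let $\delta=\delta_u$ satisfy $u^{-1/2}\le\delta_u\to0$, and put $V_u=\{(x,y):|x|\le\delta,\ \|y\|\le\delta\}$. For every $L$ there are a constant $T_L$ and deterministic numbers $\eta_u\to0$ with the following property. For all large $u$, on the event $\{\Lambda_u\le L\}$, there exist a $C^1$ curve $\gamma(x)=(x,y(x))$, $|x|\le\delta$, with $\|y(x)\|\le\eta_u|x|$, and a continuous function $W_u(s)$, $|s|\le\delta/\eps$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\big|W_u(s)-G+|s|^{2H}-\theta u\,\Delta_{11}(\gamma(\eps s))\big|\le\eta_u(1+|s|)^{2H}$.
\item The critical points of $X^u$ in $V_u$ are the points $\gamma(\eps s)$ for which $Y_u(s):=\int_0^sW_u=0$. All of them have $|s|<T_L$. Such a point is a saddle if $W_u(s)>0$ and a local maximum if $W_u(s)<0$.
\item The component of $\{X^u>u\}$ containing the origin lies in $V_u$ and contains all these critical points.
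\end{enumerate}
\end{lemma}

\begin{proof}
We work on $\{\Lambda_u\le L\}$. All the constants and $o(\cdot)$ terms below are deterministic and uniform on $V_u$, but may depend on $L$. By \eqref{eq:eps}, $u\eps^H$ is constant and $\eps/\delta\to0$.

By Lemma~\ref{lem:m}, $X^u=um+X+\cL(j_u-uj_*-J)$, and the argument of $\cL$ is bounded by a constant. Lemma~\ref{lem:cov}(iii) then gives, for $t\in V_u$,
\begin{equation}\label{eq:hess}
\nabla^2X^u(t)-\nabla^2X^u(0)=u\big(\nabla^2m(t)-\nabla^2m(0)\big)+\Delta(t)+O(\|t\|^{H'}).
\end{equation}
The three terms on the right are bounded, respectively, by
\begin{equation}\label{eq:three}
Cu^{-1}(\|t\|/\eps)^{2H},\qquad Cu^{-1}(1+\|t\|/\eps)^{3H/2},\qquad o(1)\,u^{-1}(\|t\|/\eps)^{H}.
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
\|\nabla^2X^u(t)-\nabla^2X^u(0)\|\le Cu^{-1}(1+\|t\|/\eps)^{2H}\le Cu\delta^{2H}=o(u).
\end{equation}
Recall also that $\nabla X^u(0)=0$ and $\nabla^2X^u(0)=\diag\big(G/(\theta u),-\kappa uI+O(1)\big)$.

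\emph{The curve.} By \eqref{eq:crude}, we have $\nabla^2_\perp X^u\le-\frac12\kappa uI$ on $V_u$ and $\|\nabla_\perp X^u(x,0)\|\le o(u)|x|$. So $X^u(x,\cdot)$ has a unique maximizer $y(x)$ on the ball $\|y\|\le\delta$. Comparing its value with $X^u(x,0)$ gives
\[
\tfrac14\kappa u\|y(x)\|^2\le\|\nabla_\perp X^u(x,0)\|\,\|y(x)\|,
\]
whence $\|y(x)\|\le o(1)|x|$. Thus $y(x)$ is an interior point, and it is the only zero of $\nabla_\perp X^u(x,\cdot)$ in the ball. It is $C^1$ in $x$ by the implicit function theorem.

Let $h(x)=X^u(\gamma(x))$. Then $h'(x)=X^u_1(\gamma(x))$, so $h$ is $C^2$ and
\begin{equation}\label{eq:schur}
h''(x)=\Big[X^u_{11}-(\nabla_\perp X_1^u)^T(\nabla^2_\perp X^u)^{-1}\nabla_\perp X_1^u\Big](\gamma(x)).
\end{equation}
Define $W_u(s)=\theta u\,h''(\eps s)$, so that $Y_u(s)=\theta u\,h'(\eps s)/\eps$. The critical points in $V_u$ are exactly the points of the curve at which $h'=0$. Since \eqref{eq:schur} is the Schur complement of a negative definite block, their indices are as stated in (ii).

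\emph{Proof of (i).} Let $x=\eps s$. In the second term of \eqref{eq:schur}, bound one factor $\nabla_\perp X^u_1$ by $Cu^{-1}(1+|s|)^{2H}$ and the other by $o(u)$, using \eqref{eq:crude}. The inverse matrix is $O(u^{-1})$. This term therefore contributes $o(1)(1+|s|)^{2H}$ to $W_u(s)$. By \eqref{eq:three}, so does the last term of \eqref{eq:hess}. Finally, Lemma~\ref{lem:m}, Lemma~\ref{lem:cov}(ii) and \eqref{eq:eps} give
\[
\theta u^2m_{11}(\gamma(\eps s))=-\theta^2u^2(c+o(1))|\eps s|^{2H}=-(1+o(1))|s|^{2H}.
\]
This proves (i).

\emph{Proof of (ii).} By (i) and the middle bound in \eqref{eq:three}, for large $u$,
\begin{equation}\label{eq:upper}
-C(1+|s|)^{2H}\le W_u(s)\le C-\tfrac12|s|^{2H},\qquad |s|\le\delta/\eps .
\end{equation}
Hence there is a constant $T_L$ such that $sY_u(s)<0$ for $T_L\le|s|\le\delta/\eps$. This completes (ii).

\emph{Proof of (iii).} We have $h(0)=u+\xi/(\theta_0u)$ with $1/L\le\xi\le L$. Integrating the upper bound in \eqref{eq:upper} twice, and using the concavity in $y$, we find $c'>0$ such that on $V_u$
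\[
X^u(x,y)\le u+\frac Cu-c'u|x|^{2+2H}-\frac{\kappa u}4\|y-y(x)\|^2 .
\]
If $|x|=\delta$, then $u|x|^{2+2H}\ge u^{-H}$. If $\|y\|=\delta$, then $u\|y-y(x)\|^2\ge1/4$. In both cases $X^u<u$ for large $u$, so the component of the origin lies in $V_u$. For $|s|\le T_L$, the lower bound in \eqref{eq:upper} gives
\[
h(\eps s)\ge u+\frac1{L\theta_0u}-\frac{C\eps^2}u>u .
\]
So the arc $\gamma([-\eps T_L,\eps T_L])$, which carries all the critical points, lies in that component.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clusters}}

\begin{proof}
By Lemma~\ref{lem:palm}, it suffices to prove (i) for $X^u$, with $w$ replaced by $e_1$. Consider the Gaussian fields $\beta_u(\tau)=\theta u\,\Delta_{11}(\eps\tau)$, $\tau\in\R^N$. They vanish at $0$ and are independent of $G$. By Lemma~\ref{lem:cov}(i), $\E(\beta_u(\tau)-\beta_u(\tau'))^2\le C\|\tau-\tau'\|^{2H}$, so they are tight for locally uniform convergence. By Lemma~\ref{lem:cov}(ii),
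\[
\E\big(\beta_u(se_1)-\beta_u(s'e_1)\big)^2=2\theta^2u^2v(\eps(s-s')e_1)\to2|s-s'|^{2H}.
\]
Therefore $\widetilde W_u(s):=G+\beta_u(se_1)-|s|^{2H}$ converges in law to $W$, locally uniformly.

Fix $\eta>0$. Choose $L$ such that $\PP(\Lambda_u>L)\le\eta$ for all $u$. Then choose $T\ge T_L$ such that $Y$ has a zero outside $(-T,T)$ with probability at most $\eta$. Extend the definition of $W_u$ by setting $W_u=\widetilde W_u$ on $\{\Lambda_u>L\}$. On the complementary event, $\|\gamma(\eps s)/\eps-se_1\|\le\eta_uT$ for $|s|\le T$. Lemma~\ref{lem:ridge}(i) and the tightness of $\beta_u$ thus show that $\sup_{[-T,T]}|W_u-\widetilde W_u|\to0$ in probability. Hence $Y_u\Rightarrow Y$ in $C^1[-T,T]$.

The functions which have only simple zeros and do not vanish at $\pm T$ form an open subset of $C^1[-T,T]$. On it, the sets of upcrossings and downcrossings depend continuously on the function. By Lemma~\ref{lem:Y}, and because $Y(\pm T)$ have densities, $Y$ belongs to this subset almost surely. So $Y_u$ belongs to it with probability tending to one, and its two sets of crossings converge in law to those of $Y$ in $[-T,T]$.

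On $\{\Lambda_u\le L\}$, Lemma~\ref{lem:ridge}(ii) and (iii) identify the crossings $s$ of $Y_u$ with all the critical points $\gamma(\eps s)=\eps(se_1+o(1))$ of the component. As $\eta$ is arbitrary, (i) follows.

In particular, $(\nsad(\cC),\nmax(\cC))\Rightarrow(U,U+1)$ under $\PP_u$. Lemma~\ref{lem:mt} now gives $\mu_k(u)/S(u)\to p_k(H)$, which is positive by Lemma~\ref{lem:Y}. Lemma~\ref{lem:mt} also gives
\[
\sum_{k\ge2}(k-1)\frac{\mu_k(u)}{S(u)}\le1=\sum_{k\ge2}(k-1)p_k(H),
\]
and Scheff\'e's lemma completes the proof of (ii).
\end{proof}

\section{The Law of the Number of Peaks}\label{sec:law}

\subsection{Main result 3}

\begin{theorem}\label{thm:law}
\begin{enumerate}[label=(\roman*)]
\item For every $n\ge0$,
\[
\sum_{k\ge n+2}p_k(1/2)=\frac3\pi\cdot\frac1{(2n+1)16^n}\binom{2n}n .
\]
Consequently, for every $\frac12$-rough field in any dimension, as $u\to\infty$,
\[
\frac{\sum_{k\ge n+2}\mu_k(u)}{\sum_{k\ge2}\mu_k(u)}\to\frac1{(2n+1)16^n}\binom{2n}n,
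\qquad
\frac{\sum_{k\ge2}k\mu_k(u)}{\sum_{k\ge2}\mu_k(u)}\to1+\frac\pi3 .
\]
\item For every $H\in(0,1)$,
\[
\sum_{k\ge2}(k-1)^2p_k(H)=\E U=1+\frac{(2H+1)\sqrt{1-H^2}-3H\arccos H}{\pi H}.
\]
\end{enumerate}
\end{theorem}

Thus a high component of the Mat\'ern $5/2$ field which has a second peak has a third one with limiting probability $1/24$. Since $1-p_2(H)\le\E U-1$, part (ii) shows that $p_2(H)\to1$ as $H\to1$. In this sense the picture with three critical points suggested in \cite{mqs} returns as the field approaches a third derivative. At the other end, $\E U\sim1/(\pi H)$ as $H\to0$.

\subsection{Preparatory results for the proof of Theorem \ref{thm:law}}

In this subsection $H=1/2$, and $K_\nu$ denotes the modified Bessel function of the second kind. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2((0,\infty),b\,db)$. Put $\varphi(b)=e^{-b/2}$ and
\[
(\cT\psi)(a)=\int_0^\infty k(a,b)\psi(b)\,b\,db,\qquad
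k(a,b)=\frac{\sqrt3}{2\pi}\,\frac{K_1\big(\sqrt{a^2+ab+b^2}\big)}{\sqrt{a^2+ab+b^2}} .
\]

\begin{lemma}\label{lem:mom}
For every $j\ge0$,
\[
\E\binom{U-1}j=\sum_{i=0}^j\big\langle\cT^i\varphi,\cT^{j-i}\varphi\big\rangle .
\]
\end{lemma}

\begin{proof}
Write $U=1+U_++U_-$, where $U_+$ and $U_-$ count the upcrossings in $(0,\infty)$ and $(-\infty,0)$. Condition on $G=a$, and write $\E^a$ for the conditional expectation. The process $(Y(s),W(s))_{s\ge0}$ is a diffusion started at $(0,a)$, and $(-Y(-s),W(-s))_{s\ge0}$ is an independent copy of it. So $U_+$ and $U_-$ are conditionally independent with the same law.

The process $W(t/2)$, $t\ge0$, is a standard Brownian motion with drift $-1/2$, and its integral is $2Y(t/2)$. The pair $(2Y(t/2),W(t/2))$ has mean $(at-t^2/4,\,a-t/2)$, variances $t^3/3$ and $t$, and covariance $t^2/2$. Its density at $(0,b)$ is therefore
\[
\frac{\sqrt3}{\pi t^2}\exp\Big(-\frac{2(a^2+ab+b^2)}t+\frac{a-b}2-\frac t8\Big).
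\]
Since $\int_0^\infty t^{-2}e^{-2d^2/t-t/8}\,dt=K_1(d)/(2d)$, the integral of this density over $t>0$ is $k(a,b)\varphi(b)/\varphi(a)$. Let $\tau_1<\tau_2<\cdots$ be the positive upcrossings. Rice's formula gives, for Borel $\psi\ge0$,
\[
\E^a\sum_i\psi(W(\tau_i))=\frac{\cT(\varphi\psi)(a)}{\varphi(a)} .
\]
By Lemma~\ref{lem:Y} the $\tau_i$ are well defined, and they are stopping times. Counting the increasing $i$-tuples of upcrossings by the strong Markov property, we get
\[
\E^a\binom{U_+}i=\frac{\cT^i\varphi(a)}{\varphi(a)}.
\]
The density of $G$ is $a\varphi(a)^2$. Hence $\E\big[\binom{U_+}i\binom{U_-}{i'}\big]=\langle\cT^i\varphi,\cT^{i'}\varphi\rangle$, and Vandermonde's identity finishes the proof.
\end{proof}

Following McKean \cite{mck}, we diagonalize $\cT$ by the Kontorovich--Lebedev transform
\[
\widehat\psi(\tau)=\int_0^\infty K_{i\tau}(b)\psi(b)\,db,\qquad\tau>0 .
\]
We use the following classical facts. The transform extends to a unitary map from $L^2(b\,db)$ onto $L^2(\sigma)$, where $\sigma(d\tau)=2\pi^{-2}\tau\sinh(\pi\tau)\,d\tau$. Its kernel satisfies $|K_{i\tau}(b)|\le e^{-\vartheta\tau}K_0(b\cos\vartheta)$ for $0\le\vartheta<\pi/2$. Both facts are in \cite[Chapters 1 and 2]{yak}. For $a,b>0$ and $0<\vartheta<\pi$, we also have \cite[6.794 and 6.611]{gr}
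\begin{align}
K_0\big(\sqrt{a^2+b^2-2ab\cos\vartheta}\big)&=\frac2\pi\int_0^\infty K_{i\tau}(a)K_{i\tau}(b)\cosh((\pi-\vartheta)\tau)\,d\tau,\label{eq:KL1}\\
\int_0^\infty e^{-b\cos\vartheta}K_{i\tau}(b)\,db&=\frac{\pi\sinh(\vartheta\tau)}{\sin\vartheta\,\sinh(\pi\tau)} .\label{eq:KL2}
\end{align}

\begin{lemma}\label{lem:KL}
For $x>0$ let $\chi=4\cosh^2x$ and $\varpi(dx)=\dfrac{24}{\pi^2}\,\dfrac{x\sinh x}{\chi-1}\,dx$. Then for all $i,i'\ge0$,
\[
\big\langle\cT^i\varphi,\cT^{i'}\varphi\big\rangle=\int_0^\infty(\chi-1)^{-i-i'}\,\varpi(dx).
\]
\end{lemma}

\begin{proof}
Put $x=\pi\tau/3$, so that $\sinh(\pi\tau/3)/\sinh(\pi\tau)=1/(\chi-1)$. Differentiating \eqref{eq:KL1} in $\vartheta$ at $\vartheta=2\pi/3$ gives
\[
ab\,k(a,b)=\int_0^\infty\frac{K_{i\tau}(a)K_{i\tau}(b)}{\chi-1}\,\sigma(d\tau).
\]
The bound on $K_{i\tau}$ justifies the differentiation. It also justifies Fubini's theorem, which yields
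\[
\langle\cT\psi_1,\psi_2\rangle=\int\frac{\widehat\psi_1\,\widehat\psi_2}{\chi-1}\,d\sigma
\]
for bounded $\psi_1,\psi_2$ with compact support in $(0,\infty)$. Since $k\ge0$ and $\chi-1\ge3$, monotone convergence shows that $\cT$ is bounded on $L^2(b\,db)$. The identity then says that the transform turns $\cT$ into multiplication by $1/(\chi-1)$. By \eqref{eq:KL2} with $\vartheta=\pi/3$, we have $\widehat\varphi=2\pi/(\sqrt3(\chi-1))$. Hence $\widehat\varphi^{\,2}\,d\sigma=d\varpi$, and the lemma follows from unitarity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}

\begin{proof}
Let $H=1/2$. By Lemmas~\ref{lem:mom} and \ref{lem:KL}, $\varpi$ is a probability measure and
\[
\E\binom{U-1}j=(j+1)\int(\chi-1)^{-j}\,d\varpi\le(j+1)3^{-j}.
\]
For $0\le z\le1$ we may therefore sum the binomial series:
\[
\E z^{U-1}=\sum_{j\ge0}(z-1)^j\,\E\binom{U-1}j=\int\frac{(\chi-1)^2}{(\chi-z)^2}\,d\varpi .
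\]
Comparing the coefficients of $z^{k-2}$ gives $p_k(1/2)=\int(\chi-1)^2\chi^{-k}\,d\varpi$. Summing the geometric series and integrating by parts,
\[
\sum_{k\ge n+2}p_k(1/2)=\frac{24}{\pi^2}\int_0^\infty\frac{x\sinh x\,dx}{(2\cosh x)^{2n+2}}
=\frac{12}{\pi^2(2n+1)}\int_0^\infty\frac{dx}{(2\cosh x)^{2n+1}} .
\]
By Wallis' formula, $\int_0^\infty\cosh^{-2n-1}x\,dx=\frac\pi2\,4^{-n}\binom{2n}n$. This proves the first formula in (i). The two limits follow from Theorem~\ref{thm:clusters}(ii), since $\sum_kp_k(1/2)=3/\pi$ and $\sum_k(k-1)p_k(1/2)=1$.

Part (ii) is a Gaussian computation, carried out in Appendix~\ref{app}.
\end{proof}

\begin{remark}
The two parts are obtained by different computations, and they agree at $H=1/2$. Summation by parts in (i) gives $\E U=\frac3\pi\sum_n\binom{2n}n16^{-n}=2\sqrt3/\pi$, which is the value in (ii).
\end{remark}

\subsection{A corollary of the main results}

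The statements about mean numbers can be turned into statements about probabilities.

\begin{corollary}
Let $X$ be $H$-rough, let $D\subset\R^N$ be a non-empty bounded open set, and let $\mathcal I$ be a non-empty subset of $\{2,3,\dots\}$. Let $E_u(\mathcal I)$ be the event that $D$ contains a component of $\{X>u\}$ whose number of local maxima belongs to $\mathcal I$. Then, as $u\to\infty$,
\[
\PP(E_u(\mathcal I))\sim\Big(\sum_{k\in\mathcal I}p_k(H)\Big)\,C_*|D|\,u^{2N-5}e^{-\theta_0u^2/2}.
\]
In particular, for $H=1/2$, given that $D$ contains a component with several local maxima, the probability that it contains one with at least $n+2$ tends to $\binom{2n}n/((2n+1)16^n)$.
\end{corollary}

\begin{proof}
The upper bound follows from $\PP(E_u(\mathcal I))\le|D|\sum_{k\in\mathcal I}\mu_k(u)$, Theorem~\ref{thm:clusters}(ii) and \eqref{eq:S}.

For the lower bound, let $d$ be the diameter of $D$. We claim that, with $\PP_u$-probability tending to one, every saddle above $u$ in $\{\|t\|\le d\}$ belongs to $\cC$. It suffices to check this for $X^u$. For a unit vector $w$ let $\zeta(t,w)=\theta_0X(t)+\theta\,\partial_w^2X(t)$, which has variance $\theta_0$. By Lemma~\ref{lem:cov}(iv),
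\[
\theta_0m(t)+\theta\,\partial_w^2m(t)=\Cov(\zeta(t,w),\zeta(0,e_1))<\theta_0\qquad\text{for }t\ne0 .
\]
On the other hand, at a saddle $t$ of $X^u$ above $u$ there is a $w$ with $\theta_0X^u(t)+\theta\,\partial_w^2X^u(t)>\theta_0u$. Almost surely, $X^u/u\to m$ in $C^2$ on compact sets. So for each fixed $\delta>0$, the probability of such a saddle in $\{\delta\le\|t\|\le d\}$ tends to $0$. The same then holds for some $\delta_u\to0$ with $\delta_u\ge u^{-1/2}$. Lemma~\ref{lem:ridge}(iii) with this $\delta_u$ proves the claim. It also shows that the diameter of $\cC$ tends to $0$ in probability.

Fix $\rho>0$, and let $D_\rho$ be the set of points at distance more than $\rho$ from the complement of $D$. Let $F=1/\nsad(\cC)$ if the event of the claim occurs, $\cC\subset\{\|t\|\le\rho\}$ and $\nmax(\cC)\in\mathcal I$. Let $F=0$ otherwise. The sum of $F(X(t+\cdot))$ over the saddles $t\in D_\rho$ above $u$ is at most $\one_{E_u(\mathcal I)}$, because all its non-zero terms come from one component. Hence
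\[
\PP(E_u(\mathcal I))\ge|D_\rho|\,S(u)\,\E_uF .
\]
By Theorem~\ref{thm:clusters}(i), $\E_uF\to\sum_{k\in\mathcal I}p_k(H)$. It remains to let $\rho\to0$.
\end{proof}

\appendix
\section{Proof of Theorem \ref{thm:law}(ii)}\label{app}

The first equality follows from the definition of $p_k(H)$. By symmetry, $\E U=1+2\,\E U_+$, where $U_+$ counts the upcrossings in $(0,\infty)$. For $s>0$ put
\[
A_0=W(0)-Y(s)/s,\qquad A_1=W(s)-Y(s)/s .
\]
This Gaussian pair does not depend on $G$. Given $G=a$, we have $Y(s)=s(a-A_0)$ and $W(s)=a-A_0+A_1$. So the conditional density of $(Y(s),W(s))$ at $(0,b)$ is $s^{-1}$ times the density of $(A_0,A_1)$ at $(a,b)$. Rice's formula, integrated against $ae^{-a}\,da$, gives
\[
\E U_+=\int_0^\infty\E\big[A_0^+A_1^+e^{-A_0}\big]\,\frac{ds}s .
\]

Define $r$ by $s^{2H}=(H+1)(2H+1)r^2$, so that $ds/s=dr/(Hr)$. The means of $A_0$ and $A_1$ are $(H+1)r^2$ and $-2H(H+1)r^2$. As in the proof of Theorem~\ref{thm:pairs}, both variances equal $s^{2H}/(H+1)=(2H+1)r^2$, and the correlation is $-H$. Hence $\E e^{-A_0}=e^{-r^2/2}$, and tilting by $e^{-A_0}$ moves both means to $-Hr^2$. Therefore
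\[
\E U_+=\frac1H\int_0^\infty re^{-r^2/2}\,\E\prod_{i=0,1}\big(\sqrt{2H+1}\,Z_i-Hr\big)^+dr
=\frac{\sqrt{2\pi}\,(H+1)^2}H\,\E[V_0^+V_1^+V_2^+].
\]
Here $V_2$ is a standard normal variable independent of $(Z_0,Z_1)$, and
\[
V_i=\frac{\sqrt{2H+1}\,Z_i-HV_2}{H+1},\qquad i=0,1 .
\]
The variables $V_0,V_1,V_2$ are standard normal, and all three correlations equal $\varrho=-H/(H+1)$.

Let $\Omega$ be the event that all three are positive. Gaussian integration by parts, exchangeability and \eqref{eq:biv} give
\begin{align*}
\E[V_2\one_\Omega]&=\frac{1+2\varrho}{\sqrt{2\pi}}\,\PP(V_0>0,V_1>0\mid V_2=0)
=\frac{1-H}{H+1}\cdot\frac{\arccos H}{(2\pi)^{3/2}},\\
\E[V_0^+V_1^+V_2^+]&=\frac1{\sqrt{2\pi}}\,\E[V_0^+V_1^+\mid V_2=0]+2\varrho\,\E[V_2\one_\Omega]
=\frac{(2H+1)\alpha_H-2H(1-H)\arccos H}{(2\pi)^{3/2}(H+1)^2}.
\end{align*}
Substituting the value of $\alpha_H$, we obtain
\[
\E U_+=\frac{(2H+1)\sqrt{1-H^2}-3H\arccos H}{2\pi H},
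\]
which completes the proof.\qed

\begin{thebibliography}{99}

\bibitem{ac} R. A. Atkinson and P. Clifford. The escape probability for integrated Brownian motion with non-zero drift. \emph{J. Appl. Probab.} 31 (1994).

\bibitem{ad} J.-M. Aza\"is and C. Delmas. Mean number and correlation function of critical points of isotropic Gaussian fields and some results on GOE random matrices. \emph{Stochastic Process. Appl.} 150 (2022). arXiv:1911.02300.

\bibitem{aw} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{bcw} D. Beliaev, V. Cammarota and I. Wigman. No repulsion between critical points for planar Gaussian random fields. \emph{Electron. Commun. Probab.} 25 (2020). arXiv:1911.03455.

\bibitem{bh} D. Beliaev and A. Hegde. High local maxima of stationary smooth Gaussian fields. arXiv:2602.20434.

\bibitem{cs} D. Cheng and A. Schwartzman. Expected number and height distribution of critical points of smooth isotropic Gaussian random fields. \emph{Bernoulli} 24 (2018). arXiv:1511.06835.

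\bibitem{ccw} J. Chevallier, J.-F. Coeurjolly and R. Waagepetersen. Critical point processes obtained from a Gaussian random field with a view towards statistics. arXiv:2507.04753.

\bibitem{gayet} D. Gayet. Asymptotic topology of excursion and nodal sets of Gaussian random fields. arXiv:2104.05276.

\bibitem{gr} I. S. Gradshteyn and I. M. Ryzhik. \emph{Table of Integrals, Series, and Products}. 7th ed., Academic Press, 2007.

\bibitem{lachal} A. Lachal. Les temps de passage successifs de l'int\'egrale du mouvement brownien. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33 (1997).

\bibitem{lind} G. Lindgren. Some properties of a normal process near a local maximum. \emph{Ann. Math. Statist.} 41 (1970).

\bibitem{lh} M. S. Longuet-Higgins. The distribution of intervals between zeros of a stationary random function. \emph{Philos. Trans. Roy. Soc. London Ser. A} 254 (1962).

\bibitem{mqs} P. Marriott, W. Qi and Y. Shen. Local behavior of critical points of isotropic Gaussian random fields. arXiv:2310.12843.

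\bibitem{mck} H. P. McKean, Jr. A winding problem for a resonator driven by a white noise. \emph{J. Math. Kyoto Univ.} 2 (1963).

\bibitem{pick} J. Pickands III. Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145 (1969).

\bibitem{wong} E. Wong. Some results concerning the zero-crossings of Gaussian noise. \emph{SIAM J. Appl. Math.} 14 (1966).

\bibitem{yak} S. B. Yakubovich. \emph{Index Transforms}. World Scientific, 1996.

\end{thebibliography}

\end{document}
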